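# A Short Entropy Proof of the Validation–Training Bound for Set-Input Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Criteria such as multicalibration, CVaR and Cressie–Read DRO solve an optimization problem over a whole evaluation batch. Futami and Fujisawa bound the signed and absolute validation–training gaps of these criteria by the information that the predictions carry about the split. We obtain both bounds, with the same hypothesis and constants, as two substitutions in one entropy inequality. That inequality takes a single use of $\log x\le x-1$. This streamlines classical arguments, and the saving over the shortest of them is modest. The larger saving is in verifying the sub-Gaussian hypothesis, where one explicit coupling replaces both the bounded-differences inequality and Samson's transportation inequality. The coupling also lowers the constant of the convex certificate from $2$ to the optimal $\sqrt2$.

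## 1 Introduction

A learned predictor is often judged by its worst subgroup or by the tail of its losses. Such a criterion selects a witness, a threshold or a reweighting after seeing the batch, and the training and validation batches may lead to different selections. Generalization bounds for averages of a fixed loss [2, 3] therefore do not apply as stated.

Futami and Fujisawa [1] resolve this by viewing the difference of the two optimized values as a function of the random split. Their main theorem [1, Theorem 1] bounds the expected gap whenever this function is sub-Gaussian. Their proof applies the Donsker–Varadhan formula conditionally, optimizes a parameter for each prediction table, and averages with Jensen's inequality. It does so for each sign, and then again for the absolute gap with a second exponential-moment estimate. To apply the theorem, they import two concentration inequalities.

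We shorten both stages.

- **The theorem (Section 3.1).** A split with a large expected gap must have small conditional entropy. Applied to the true split, this gives the signed bound. Applied to the split oriented so that its gap is nonnegative, it gives the absolute bound. Appendix A.1 contains the entire proof.
- **Its hypothesis (Section 3.2).** We generate a biased split and a fair split from the same uniform variables. Comparing the lengths of intervals then gives both certificates of [1].

The proofs use basic properties of discrete entropy and of convex functions. They invoke no result of [1] and no concentration or transportation theorem. Section 4 identifies the earlier ideas on which they rest.

## 2 Preliminaries

Logarithms are natural. We write $H$ for Shannon entropy, $D(\cdot\|\cdot)$ for relative entropy, and $Q$ for the uniform law on $\{0,1\}^n$. The coordinatewise complement of $u$ is $\bar u$.

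### 2.1 Supersample setting

Let $\widetilde Z=(\widetilde Z_{i,j})_{i\in[n],\,j\in\{0,1\}}$ be an array of i.i.d. examples with inputs $\widetilde X$, and let $U\sim Q$ be independent of it. Put $\widetilde Z_u=(\widetilde Z_{i,u_i})_{i\in[n]}$. A possibly randomized learner sees $\widetilde Z_U$ and returns a predictor $f_W$.

On a sample $s=(z_i)_{i\in[n]}$ with $z_i=(x_i,y_i)$, the objectives of [1] have the form

$$
\Phi_n(f;s)=\operatorname*{Opt}_{\pi\in\Pi}\ \psi_\pi\Big(\frac1n\sum_{i=1}^n\rho_\pi(f(x_i),z_i)\Big),\qquad \operatorname{Opt}\in\{\sup,\inf\}.
$$

As in [1], these values are assumed finite and measurable. We use only that they are determined by the pairs $(f(x_i),z_i)$. The *selector gap* is

$$
\Gamma_{f,\tilde z}(u)=\Phi_n(f;\tilde z_{\bar u})-\Phi_n(f;\tilde z_u).
$$

Write $\Gamma=\Gamma_{f_W,\widetilde Z}$ and $G=(f_W(\widetilde X),\widetilde Z)$. The function $\Gamma$ is determined by $G$ and satisfies $\Gamma(\bar u)=-\Gamma(u)$. The validation–training gap is $\Delta=\Gamma(U)$. Since $U$ is uniform and independent of $\widetilde Z$,

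$$
I_{\rm fCMI}:=I(f_W(\widetilde X);U\mid\widetilde Z)=n\log2-H(U\mid G).\tag{1}
$$

### 2.2 Motivating examples

**Multicalibration (MC).** The objective is a supremum, over witnesses $\pi$, of averages of scores $\rho_\pi\in[-1,1]$.

**CVaR and Cressie–Read DRO.** For losses $r_i=\ell(f(x_i),y_i)\in[0,1]$, both objectives equal $\max_\omega n^{-1}\sum_i\omega_ir_i$. The weights are nonnegative, sum to $n$, and obey one further constraint:

- CVaR with tail mass $\bar\alpha\in(0,1)$ requires $\omega_i\le1/\bar\alpha$.
- Cressie–Read DRO with exponent $c>1$ and radius $\epsilon\ge0$ requires $n^{-1}\sum_i\omega_i^c\le\kappa^c$, where $\kappa^c=1+c(c-1)\epsilon$.

We write $c^*=c/(c-1)$.

## 3 Main Results

### 3.1 Information-theoretic bound

The following assumption and theorem are those of [1], unchanged.

**Assumption 1 (Sub-Gaussianity).** There is a constant $L\in[0,\infty)$ such that, for all $f$, $\tilde z$ and $\lambda\in\mathbb R$,

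$$
\mathbb E_Q\,e^{\lambda\Gamma_{f,\tilde z}}\le e^{\lambda^2L^2/2}.
$$

**Theorem 1 (Validation–training bound).** Under Assumption 1,

$$
|\mathbb E\Delta|\le L\sqrt{2I_{\rm fCMI}},\qquad
\mathbb E|\Delta|\le L\sqrt{2(I_{\rm fCMI}+\log2)}.
$$

**Interpretation.** The proof shows that *every* random $V\in\{0,1\}^n$, however it depends on $G$, satisfies

$$
\big(\mathbb E\,\Gamma(V)\big)^2\le 2L^2\big(n\log2-H(V\mid G)\big).\tag{2}
$$

The signed bound is the case $V=U$. For the absolute bound, we exchange the two halves whenever the gap is negative. This discards at most one bit of entropy, which accounts for the $\log 2$.

### 3.2 Stability and convex $L_2$-Lipschitz certificates

Two sufficient conditions for Assumption 1 are given in [1].

**Assumption 2 (Uniform stability).** For every $f$, replacing one example of $s$ changes $\Phi_n(f;s)$ by at most $\beta$.

**Assumption 3 (Convex $L_2$-Lipschitz form).** For every $f$, one can write $\Phi_n(f;s)=\psi(r_1(z_1),\dots,r_n(z_n))$, where each $r_i$ takes values in $[0,1]$ and $\psi:[0,1]^n\to\mathbb R$ is convex and $L_\psi$-Lipschitz in the Euclidean norm.

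**Theorem 2 (Certificates).**

1. Assumption 2 implies Assumption 1 with $L=\beta\sqrt n$.
2. Assumption 3 implies Assumption 1 with $L=\sqrt2\,L_\psi$. No smaller universal constant can replace $\sqrt2$.

Part 1 is [1, Lemma 1]. Part 2 improves the value $2L_\psi$ in [1, Lemma 2].

**Corollary 1 (MC, CVaR and DRO).** Theorem 1 holds with the values of $L$ in the last column.

| Objective | Certificate | $L$ in [1] | $L$ here |
|---|---|---|---|
| MC | stability | $2n^{-1/2}$ | $2n^{-1/2}$ |
| CVaR | stability | $\bar\alpha^{-1}n^{-1/2}$ | $\bar\alpha^{-1}n^{-1/2}$ |
| CVaR | convex | $2(\bar\alpha n)^{-1/2}$ | $\sqrt2\,(\bar\alpha n)^{-1/2}$ |
| DRO | convex | $2\kappa n^{-1/(c^*\vee2)}$ | $\sqrt2\,\kappa n^{-1/(c^*\vee2)}$ |

## 4 Related Work

Bounding a sub-Gaussian statistic through mutual information goes back to Russo and Zou [4] and Xu and Raginsky [5]. The supersample formulation is due to Steinke and Zakynthinou [2], and its prediction-based version to Harutyunyan et al. [3]. Applying it to the antisymmetric gap of an optimized objective is the contribution of [1].

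The shortest earlier argument we know for a signed bound of this kind is that of Hellström and Durisi [6, Theorem 1 and Corollary 1]. They change measure to obtain an exponential inequality for the information density, and then apply Jensen's inequality. Our choice of $\lambda$ is theirs. Comparing the posterior with a trial distribution is Gibbs' inequality, as used by Barber and Agakov [7]. Paying one bit for a sign comes from [5, Theorem 4].

Relative to these arguments, we replace the change of measure by a finite sum. We also absorb the sign into the split, so that both bounds concern the same function $\Gamma$ and follow from the same inequality. The underlying convexity principle is unchanged.

For the certificates, coupling one coordinate at a time is Marton's method [8], and the passage from a transportation bound to an exponential moment is that of Bobkov and Götze [9]. The proof in [1] quotes Samson's inequality for general product measures [10]. So does the recent account for Rademacher variables by Massart and Rivoirard [11], which works with condition (3) below. The interval argument in Lemma 1 removes the need for that inequality.

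Better constants for fair bits are known. Our $\sqrt2$ can also be deduced from the convex property $(\tau)$ stated by Maurey [12, Lemma 5 and Remark 5]. Gozlan et al. [13] give weak transportation inequalities for Bernoulli laws. What we add is the direct proof and the sharpness example for the selector gap.

## 5 Conclusion and Limitations

Both bounds in the main theorem of [1] follow from one entropy inequality, and both of its certificates follow from one coupling. For Theorem 1 taken alone, earlier proofs were already short, and we claim a more economical argument rather than a new mechanism. For the theorem together with its certificates, the deepest imported result is eliminated and the convex constant becomes optimal.

The coupling uses fair binary selectors, so it does not reprove Samson's inequality in general. We do not revisit the single-index refinement or the population–validation comparisons of [1].

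## Appendix A. Proofs for Section 3

### A.1 Proof for Section 3.1: the entropy inequality

**Proof of Theorem 1.** We may take $L>0$, since the case $L=0$ follows by letting $L\downarrow0$. Assumption 1 at $\lambda=\pm1$ gives $|\Gamma|\le n\log2+L^2/2$, so the expectations below are finite.

Let $V$ be any random element of $\{0,1\}^n$. Put $\mu=\mathbb E\,\Gamma(V)$, $\lambda=\mu/L^2$, and

$$
p(v)=\Pr(V=v\mid G),\qquad q(v)=2^{-n}e^{\lambda\Gamma(v)-\lambda^2L^2/2}.
$$

Both $p$ and $q$ are determined by $G$, and Assumption 1 says that $\sum_vq(v)\le1$. By $\log x\le x-1$,

$$
\frac{\mu^2}{2L^2}-n\log2+H(V\mid G)
=\mathbb E\log\frac{q(V)}{p(V)}
\le\mathbb E\sum_{v:\,p(v)>0}q(v)-1\le0.
$$

This is (2).

Taking $V=U$ and using (1) gives the first bound.

For the second, take $V=U$ if $\Delta\ge0$ and $V=\bar U$ otherwise, so that $\Gamma(V)=|\Delta|$. The vector $U$ is determined by $V$ and the bit $\mathbf 1\{\Delta<0\}$. Hence $H(V\mid G)\ge H(U\mid G)-\log2$, and (1) and (2) give the second bound. ∎

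### A.2 Proofs for Section 3.2: the coupling

**Lemma 1 (Comparison with a fair split).** Let $h:\{0,1\}^n\to\mathbb R$. Suppose that there are vectors $a(u)\in[0,\infty)^n$ with $\|a(u)\|_2\le K$ and

$$
h(u)-h(v)\le\sum_{i=1}^na_i(u)\,\mathbf 1\{u_i\ne v_i\}\qquad\text{for all }u,v.\tag{3}
$$

Then every law $P$ on $\{0,1\}^n$ satisfies

$$
|\mathbb E_Ph-\mathbb E_Qh|\le K\sqrt{D(P\|Q)}.
$$

If $a(u)$ does not depend on $u$, the bound improves to $K\sqrt{D(P\|Q)/2}$.

**Proof.** Let $\xi_1,\dots,\xi_n$ be independent and uniform on $[0,1)$. Define recursively

$$
p_i=P(u_i=1\mid u_{<i}=V_{<i}),\qquad V_i=\mathbf 1\{\xi_i<p_i\},\qquad V_i'=\mathbf 1\{\xi_i<\tfrac12\}.
$$

Then $V\sim P$ and $V'\sim Q$. Put $m_i=|p_i-\frac12|$.

The function $d(p)=p\log(2p)+(1-p)\log(2-2p)$ has $d(\frac12)=d'(\frac12)=0$ and $d''\ge4$. The chain rule therefore gives

$$
D(P\|Q)=\sum_i\mathbb E\,d(p_i)\ge2\sum_i\mathbb E\,m_i^2.\tag{4}
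$$

Fix $i$ and all $\xi_j$ with $j\ne i$. This fixes $p_i$, and $V_i\ne V'_i$ exactly when $\xi_i$ lies in the half-open interval $J$ between $p_i$ and $\frac12$, which has length $m_i$. Each of the vectors $V$ and $V'$ depends on $\xi_i$ only through its own $i$-th bit. Therefore:

- if $p_i\ge\frac12$, then $V$ is constant on $[0,p_i)$ and $V'$ is constant on $[\frac12,1)$;
- if $p_i<\frac12$, then $V$ is constant on $[p_i,1)$ and $V'$ is constant on $[0,\frac12)$.

So, for either $T=V$ or $T=V'$, the function $a_i(T)$ equals a constant $b$ on an interval that contains $J$ and has length at least $\frac12$. It follows that

$$
\int_0^1a_i(T)\,\mathbf 1\{V_i\ne V_i'\}\,d\xi_i=m_ib\le m_i\Big(2\int_0^1a_i(T)^2\,d\xi_i\Big)^{1/2}.
$$

Average over the other $\xi_j$ and sum over $i$. By Cauchy–Schwarz and (4),

$$
\mathbb E\sum_ia_i(T)\,\mathbf 1\{V_i\ne V_i'\}
\le\Big(2\sum_i\mathbb E\,m_i^2\Big)^{1/2}\big(\mathbb E\|a(T)\|_2^2\big)^{1/2}
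\le K\sqrt{D(P\|Q)}.
$$

By (3), the left side bounds $\mathbb E_Ph-\mathbb E_Qh$ when $T=V$, and its negative when $T=V'$. If $a$ is constant, the left side equals $\sum_ia_i\,\mathbb E\,m_i$, which is at most $K\sqrt{D(P\|Q)/2}$ by Cauchy–Schwarz and (4). ∎

**Proof of Theorem 2.** Fix $f$ and $\tilde z$. Put $h(u)=\Phi_n(f;\tilde z_u)$, and in this proof write $\Gamma=\Gamma_{f,\tilde z}$.

Under Assumption 2, changing coordinates one at a time gives (3) with $a_i\equiv\beta$ and $K=\beta\sqrt n$.

Under Assumption 3, $\psi$ has a subgradient $\zeta(r)$ of norm at most $L_\psi$ at every $r\in[0,1]^n$. At interior points any subgradient will do, and at boundary points we take a limit of interior ones. Since

$$
\psi(r)-\psi(r')\le\langle\zeta(r),r-r'\rangle\le\sum_i|\zeta_i(r)|\,\mathbf 1\{r_i\ne r_i'\},
$$

and the $i$-th score depends only on $u_i$, condition (3) holds with $K=L_\psi$.

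The function $u\mapsto h(\bar u)$ satisfies (3) with $a(\bar u)$ and has the same $Q$-mean as $h$. Applying Lemma 1 to both functions gives

$$
|\mathbb E_P\Gamma|\le L\sqrt{2D(P\|Q)}\qquad\text{for every }P,
$$

with $L=\beta\sqrt n$ in the first case and $L=\sqrt2L_\psi$ in the second. Take $P(u)\propto e^{\lambda\Gamma(u)}$ and write $D=D(P\|Q)$. Then

$$
\log\mathbb E_Qe^{\lambda\Gamma}=\lambda\,\mathbb E_P\Gamma-D\le|\lambda|L\sqrt{2D}-D\le\frac{\lambda^2L^2}2,
$$

which is Assumption 1. Optimality is proved after Corollary 1. ∎

**Proof of Corollary 1.** For MC, one replacement moves every witness average by at most $2/n$, so $\beta=2/n$.

For the other two objectives, $\psi(r)=\max_\omega n^{-1}\langle\omega,r\rangle$ is convex. We may take $\beta=n^{-1}\max_\omega\|\omega\|_\infty$ and $L_\psi=n^{-1}\max_\omega\|\omega\|_2$, or any upper bounds for them.

- For CVaR, $\|\omega\|_\infty\le1/\bar\alpha$ and $\|\omega\|_2^2\le\|\omega\|_\infty\|\omega\|_1\le n/\bar\alpha$.
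- For DRO, $\|\omega\|_2\le n^{(1/2-1/c)_+}\|\omega\|_c\le\kappa n^{\max\{1/2,\,1/c\}}$.

Substituting these values into Theorem 2 gives the table. ∎

**Proof that $\sqrt2$ is optimal.** Take CVaR with a fixed $\bar\alpha\in(\frac12,1)$, so that Assumption 3 holds with $L_\psi=(\bar\alpha n)^{-1/2}$. Choose a supersample whose entry $(i,j)$ has loss $j$. With $N=\sum_iu_i$, we have $h(u)=\min\{1,N/(\bar\alpha n)\}$.

Under $Q$, the event $\max\{N,n-N\}\le\bar\alpha n$ has probability tending to one. On this event,

$$
\frac{\Gamma}{L_\psi}=\frac{n-2N}{\sqrt{\bar\alpha n}}.
$$

The variable $(n-2N)/\sqrt n$ has second moment $1$ and fourth moment at most $3$. By Cauchy–Schwarz, its second moment restricted to this event tends to $1$.

Expanding Assumption 1 at $\lambda=0$ gives $L^2\ge\mathbb E_Q\Gamma^2$. Hence any admissible constants $L$ satisfy $\liminf_nL^2/L_\psi^2\ge1/\bar\alpha$. Letting $\bar\alpha\downarrow\frac12$ completes the proof. ∎
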